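# Egonets Determine the Epidemic Threshold of Connected Networks with Nonamenable Local Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the egonets of a large network determine the threshold of the stochastic SIS epidemic itself, rather than a spectral proxy for it. We prove that they do for every sequence of connected, bounded-degree networks whose egonet statistics converge to a nonamenable limit. Above the critical infection rate of the limit, a positive fraction of the nodes stays infected for a time exponential in the size of the network. Below that rate, the extinction time is subexponential. Connectivity is the only global hypothesis. The networks need not be random, symmetric, locally tree-like or expanding, and they may contain any number of bottlenecks.

## I. Introduction

An infection that confers no immunity eventually disappears from any finite network, but the time it takes depends drastically on the infection rate. A weak infection soon retreats to a negligible part of the network, while a strong one stays endemic for an exponentially long time. Locating the threshold between these regimes is a basic problem of network epidemiology. In practice it has to be solved from partial data, usually the neighborhoods, or *egonets*, of individual nodes.

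Preciado, Draief and Jadbabaie [1] used egonets to bound the largest adjacency eigenvalue $\lambda_1$, and concluded from their experiments that local structure strongly constrains the threshold. However, $1/\lambda_1$ is in general only a lower bound on the threshold of the stochastic process [2]. Moreover, egonets cannot distinguish a well-mixed network from a string of communities joined by long, thin paths. It is therefore unclear whether they determine the true threshold at all.

In this paper we show that they do, provided that the network is connected and its limiting local structure is nonamenable. This class includes locally tree-like networks with branching, household and clustered models, and all expanders. The analogous statement for outbreaks with permanent immunity is false.

Section II introduces the model and reviews earlier results. Section III states the theorem and proves it in five steps. Section IV gives examples, and the Appendix proves an estimate for one-dimensional chains.

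## II. Notation & Preliminaries

All graphs are undirected, with degrees at most a fixed $\Delta\ge3$. We write $B_r(x)$ both for the egonet of radius $r$ around $x$ and for its node set, and $B_r(A)=\bigcup_{x\in A}B_r(x)$.

Let $\mathcal G_n$ have $n$ nodes, and let $\mu$ be the law of a random connected rooted graph $(G,o)$. We call $\mu$ the *local limit* of $\mathcal G_n$ if, for every $r$, the egonet of radius $r$ around a uniformly chosen node converges in law to $B_r(o)$ [3]. Local limits are *unimodular*: under any isomorphism-invariant rule for sending mass between nodes, the root sends and receives the same expected amount [4].

**Definition 2.1.** The limit $\mu$ is *nonamenable* if $G$ can be equipped with a random subgraph $\omega$ such that $(G,o,\omega)$ is unimodular and, almost surely, $\omega$ is nonempty and
$$\iota(\omega)=\inf_A|\partial_\omega A|/|A|>0 .$$
Here $A$ ranges over finite nonempty sets of nodes of $\omega$, and $\partial_\omega A$ is the outer node boundary in $\omega$.

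For ergodic $\mu$ this is the usual notion, namely failure of hyperfiniteness [4, Section 8]. The graph $G$ itself may contain arbitrarily long paths and large dangling parts. We do not assume ergodicity.

### A. The Stochastic Spreading Model

In the SIS model, or contact process, an infected node recovers at rate $1$ and infects each neighbor at rate $\beta$. Let $\xi^A_t$ be the infected set at time $t$ when the initial set is $A$. Let $\tau$ be the extinction time when all nodes start infected. Define
$$\theta_\mu(\beta)=\mathbb E_\mu\,\mathbb P(\xi^o_t\ne\emptyset\text{ for all }t),\qquad \beta_c(\mu)=\inf\{\beta:\theta_\mu(\beta)>0\}.$$
These quantities depend only on the limiting egonet frequencies.

We use the graphical construction [5]. Each node carries a Poisson process of recovery marks, and each directed edge carries one of arrows. An *open path* moves forward in time, follows arrows and avoids marks. The process is monotone and additive in $A$, and decreasing events are positively correlated (Harris' inequality). Reversing time and arrows preserves the law (*self-duality*), also when recovery rates depend on the node.

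Given a reference rate $\beta_0$, let $\mathbb P_s$ be the law with infection rate $\beta_0e^s$ and recovery rate $e^{-s}$. On a finite graph $S$, let $\mathcal D$ be the event that no open path joins time $0$ to time $T$, and put
$$\Phi_S(s,T)=-\log\mathbb P_s(\mathcal D).$$
This *cost of extinction* increases in $s$, decreases in $T$, and is additive over components.

For a region $Q$ of possible arrows and marks, let $I(Q)$ be the integral over $z\in Q$, against the Poisson intensity, of the probability that inserting $z$ changes $1_{\mathcal D}$. Russo's formula and the Poincaré inequality for Poisson processes [6, Chapters 18–19] give
$$I(\text{everything})=\mathbb P_s(\mathcal D)\,\partial_s\Phi_S,\qquad \mathbb E_s\operatorname{Var}(1_{\mathcal D}\mid\text{configuration outside }Q)\le I(Q).\tag{1}$$

### B. Thresholds Based on Random Graphs and Expansion

Exponential survival above $\beta_c(\mu)$ is known for random regular graphs [7], [8] and for configuration models [9]. These proofs use both the randomness of the network and its tree structure. For networks with communities, [10] gives conditions under which the threshold vanishes. On arbitrary connected bounded-degree graphs, exponential survival is known above the critical rate of $\mathbb Z$ [11], which can be far larger than $\beta_c(\mu)$.

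The closest work is that of Jahnel, Lüchtrath and Mönch [12], who ask when the threshold for exponential survival equals $\beta_c(\mu)$. For sparse sequences with an ergodic limit, they prove that it is at least $\beta_c(\mu)$. Our contribution is the opposite inequality. For percolation, which models outbreaks with immunity, the threshold is local under a global expansion hypothesis [13].

## III. Threshold Analysis from Egonets

**Theorem 3.1.** *Let $\mathcal G_n$ be connected graphs with degrees at most $\Delta$ and nonamenable local limit $\mu$. Start the SIS process with all nodes infected.*

*(a) If $\beta<\beta_c(\mu)$, then $\mathbb E\tau=e^{o(n)}$.*

*(b) If $\beta>\beta_c(\mu)$, there is $c>0$ such that, for all large $n$, with probability at least $1-e^{-cn}$ at least $cn$ nodes are infected at every time up to $e^{cn}$.*

Part (a) is essentially in [12], and its proof is short. By self-duality and local convergence, for each $\sigma>0$ there is $t$ such that, for large $n$, at most $\sigma n$ nodes are infected at time $t$ with probability at least $1/2$. With probability at least $e^{-C\sigma n}$, they all recover within one more time unit without transmitting. Repeated trials give $\mathbb E\tau\le2(t+1)e^{C\sigma n}$.

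For part (b), write $\beta=\beta_0e^{8\varepsilon}$ with $\beta_0>\beta_c(\mu)$ and $0<\varepsilon\le1$. Up to a constant time change, the process of interest is $\mathbb P_{4\varepsilon}$. The constants $c,C$ may depend on parameters already fixed, but never on $n$, the time horizon, or the piece of the network under consideration.

### A. Large Pieces from Local Egonets

We first cut the network into pieces that have few bottlenecks.

Given $r$ and $k$, call a nonempty subset $A$ of a node set $W$ *loose* if $|A|\le k$ and fewer than $|A|/2$ nodes of $W\setminus A$ lie within distance $r$ of $A$. Call $W$ *expanding* if it has no loose subset. The following peeling argument is modeled on [14].

**Lemma 3.2.** *For every $\eta>0$ there are $r$ and $k=k_n\to\infty$ with the following property for large $n$. If loose sets are deleted successively from any set of nodes of $\mathcal G_n$, with arbitrary other deletions in between, then these loose sets contain at most $2\eta n$ nodes in total.*

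*Proof.* Choose $h>0$ and $R_0$ such that the event $\{\iota(\omega)\ge h,\ d(o,\omega)\le R_0\}$ has probability greater than $1-\eta/2$. Choose $j$ with $\Delta^{R_0+1}(1+h)^{-j}<\eta/2$, and put $r=2(R_0+j)$. Call a set *scattered* if it is a union of clusters of at most $k$ nodes at mutual distances greater than $r$.

Fix $k$, and suppose that infinitely many $\mathcal G_n$ contain a scattered set of more than $\eta n$ nodes. A subsequential limit gives a unimodular $(G,o,U)$ with $U$ scattered and $\mathbb P(o\in U)\ge\eta$. Add $\omega$, conditionally independent of $U$ given $G$.

For a cluster $A$ of $U$, let $A'$ be its nodes within distance $R_0$ of $\omega$. The sets $B_{R_0+j}(A)$ are disjoint. When $\iota(\omega)\ge h$, they have at least $(1+h)^j|A'|/\Delta^{R_0+1}$ nodes. On that event, let each node of $A'$ spread unit mass uniformly over $B_{R_0+j}(A)$. The root sends expected mass greater than $\eta/2$ and receives less than $\eta/2$, a contradiction. Hence scattered sets have at most $\eta n$ nodes if $k_n\to\infty$ slowly enough.

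Now remove from each deleted loose set the nodes within distance $r$ of an earlier one. This removes at most half of the total, and what remains is scattered. ∎

Peeling the full node set leaves an expanding set $W_0$ with at least $(1-2\eta)n$ nodes. By induction on $j$,
$$|B_{jr}(x)\cap W_0|\ge\min\{k_n,(3/2)^j\}\qquad(x\in W_0).\tag{2}$$

**Lemma 3.3.** *Any $o(n)$ nodes of $\mathcal G_n$ lie on a tree with $o(n)$ edges.*

*Proof.* Take a maximal family of disjoint egonets of radius $2\rho$. If a center is within distance $\rho$ of $W_0$, then (2) applies to its egonet. Otherwise the egonet contains at least $\rho$ nodes outside $W_0$. So for large $n$ there are at most $n(2/3)^{\lfloor\rho/r\rfloor}+2\eta n/\rho$ centers.

Every node is within distance $4\rho$ of a center. Since $\mathcal G_n$ is connected, the centers can be joined using at most $8\rho+1$ edges each. The given nodes can then be attached using at most $4\rho$ edges each. For large $\rho$ and then large $n$, the total is at most $19\eta n$, and $\eta$ is arbitrary. ∎

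From now on we fix
$$\theta=\theta_\mu(\beta_0)>0,\qquad b=e^{\beta_0\Delta},\qquad\eta=\theta/(200b^2),$$
together with the corresponding $r$, $k_n$ and $W_0$. For a connected graph $S$, let $N_S(\rho)$ be the least number of sets of diameter at most $\rho$, in the metric of $S$, that partition $S$.

**Lemma 3.4.** *Fix $R\ge r$. For large $n$, the graph $\mathcal G_n$ contains node-disjoint connected subgraphs $S$, called pieces, whose disjoint union $\mathcal H$ has the following properties.*

*(i) All but at most $3\eta n$ nodes of $\mathcal G_n$ lie in $\mathcal H$ and have the same egonet of radius $R$ in both graphs.*

*(ii) $\sum_S|S|^{2/3}=o(n)$ and $\operatorname{diam}S\le C|S|^{1/2}$.*

*(iii) For every $\rho_0\ge1$, with $C$ independent of $\rho_0$,*
$$\sum_{\rho\ge\rho_0}\sum_S\big(N_S(\rho)-1\big)\le Cne^{-\rho_0/(10r)}+o(n).$$

*Proof.* Let $\mathcal G'$ be the graph induced on $B_R(W_0)$. Note that (2) also holds in $\mathcal G'$.

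Let $A$ be a set of at most $k_n$ nodes with $e$ boundary edges in $\mathcal G'$. Since $W_0$ is expanding, $|A\cap W_0|\le Ce$. Every node of $A$ is within distance $R$ of $A\cap W_0$ or of a boundary edge. Hence $e\ge h|A|$ for a constant $h>0$.

Partition the nodes of $\mathcal G'$ so as to minimize $e_*-h\Sigma/4$, where $e_*$ counts edges between parts and $\Sigma=\sum_S|S|^{1/2}$. The pieces are the graphs induced on the parts. Comparison with the trivial partition gives $e_*\le h\Sigma/4$. Treating large and small parts separately,
$$\Sigma\le n/\sqrt{k_n}+2e_*/h\le n/\sqrt{k_n}+\Sigma/2 .$$
Thus $\Sigma$ and $e_*$ are $o(n)$. This proves (i) and, by Hölder's inequality, the first part of (ii).

Splitting a piece cannot improve the partition. So every $A\subset S$ with $|A|\le|S|/2$ has at least $h|A|^{1/2}/8$ boundary edges in $S$. Consequently, an egonet of radius $\rho$ in $S$ has at least $c\rho^2$ nodes or more than $|S|/2$ nodes. This gives the diameter bound. Taking a maximal family of disjoint egonets of radius $\lfloor\rho/4\rfloor$, it also gives
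$$N_S(\rho)-1\le C|S|/\rho^2 .$$

The same packing in $\mathcal G'$, together with (2), gives a spanning forest of at most $Cne^{-\rho/(10r)}+n/k_n$ trees of diameter at most $\rho$. Cutting the $e_*$ edges adds at most $e_*$ trees. Hence $\sum_SN_S(\rho)\le Cne^{-\rho/(10r)}+o(n)$. Statement (iii) follows from these two bounds by dominated convergence. ∎

### B. A Symmetric Kernel from Targeted Curing

In an irregular network, a surviving infection might drift steadily into a small, atypical region. To control this, we add just enough curing to give typical nodes comparable expected outbreaks. Self-duality then yields a symmetric kernel along which the infection can travel.

**Lemma 3.5.** *For every $\rho$ there are integers $J\ge2$ and $R\ge r$ such that the following holds for large $n$. There are an expanding set $W$, consisting of nodes as in Lemma 3.4(i), and symmetric nonnegative matrices $\Pi_0,\dots,\Pi_{J-1}$ indexed by $W$, such that*
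$$\pi(x):=\sum_{v,y}\Pi_v(x,y)\in[\eta,1],\qquad\sum_{x\in W}\pi(x)\ge\eta n .$$
*Moreover, for $s\in[\varepsilon,2\varepsilon]$, $x\in W$ and $D\subset W\times\{0,\dots,J-1\}$, the process on $\mathcal H$ satisfies*
$$\mathbb P_s\big(B_\rho(y)\subset\xi^x_{v+1}\text{ for some }(y,v)\in D\big)\ge\frac\varepsilon6\sum_{(y,v)\in D}\Pi_v(x,y).\tag{3}$$

*Proof.* Among any $j$ nodes, at least $j/\Delta^{2\rho+1}$ have disjoint egonets of radius $\rho$. So there is $\zeta=\zeta(\rho)>0$ such that, if these $j$ nodes are infected, one of their egonets is fully infected one time unit later with probability at least $\frac12\min\{\zeta j,1\}$. Take $J\ge\max\{2,1/\zeta\}$.

Choose $R$ so that an infection started at one node travels distance $R$ by time $J$ with $\mathbb P_0$-probability at most $\eta$. Local convergence and Lemma 3.4(i) then give, on $\mathcal H$,
$$\sum_x\mathbb P_0(\xi^x_J\ne\emptyset)\ge(\theta-5\eta)n\ge\theta n/2.\tag{4}$$

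*Curing.* Let $\tilde\xi$ have infection rate $\beta_0$ and recovery rates $1+\kappa(x)$. Put $m_x(t)=\mathbb E|\tilde\xi^x_t|$ and $\chi(x)=\int_0^\infty m_x(t)\,dt$. Apply Brouwer's theorem to the map that sends $\kappa$ to the projection of $\kappa+\chi-J$ onto the cube $[0,\bar\kappa]^{\mathcal H}$. Since $\mathcal H$ is finite, $\kappa(x)=\bar\kappa$ forces $\chi(x)<J$ when $\bar\kappa$ is large enough. A fixed point therefore satisfies
$$\chi\le J\text{ everywhere},\qquad\chi(x)=J\text{ wherever }\kappa(x)>0 .$$

The process $\tilde\xi^x$ agrees with the $\mathbb P_0$-process until it infects a node with $\kappa>0$. From that moment, its expected remaining occupation time is at least $J$. If no such node is ever infected, survival until time $J$ itself gives occupation time at least $J$. Hence $\chi(x)\ge J\,\mathbb P_0(\xi^x_J\ne\emptyset)$.

*The kernel.* Additivity gives $\int_t^\infty m_x\le Jm_x(t)$. It follows that $\int_t^\infty m_x\le\chi(x)e^{-t/J}$, and so $\int_0^Jm_x\ge\chi(x)/2$. Also $m_x(t+w)\le b\,m_x(t)$ for $0\le w\le1$. For such $w$,
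$$\sum_{v\ge0}m_x(v+w)\le2bJ,\qquad\sum_{v=0}^{J-1}m_x(v)\ge\frac{\chi(x)}{2b}.\tag{5}$$

Define $\Pi_v(x,y)=\mathbb P(y\in\tilde\xi^x_v)/(2bJ)$ for all nodes of $\mathcal H$. These matrices are symmetric by self-duality. By (4) and (5), their sum has row sums at most $1$ and total mass at least $\theta n/(8b^2)=25\eta n$.

Delete the exceptional nodes of Lemma 3.4(i). Then repeatedly delete loose sets, and nodes whose remaining row sum is below $\eta$. By Lemma 3.2, the mass lost is at most $2(3\eta+2\eta+\eta)n$. The remaining set is $W$.

*Proof of (3).* Let $N=(2bJ)^{-1}\#\{(y,v)\in D:y\in\xi_v\}$. Let $M_t$ be the conditional expectation of $N$ under the dynamics of $\tilde\xi$, regarded as a function of the trajectory up to time $t$. Then $M_0=\sum_D\Pi_v(x,y)\le1$. By additivity and (5), each infection raises $M$, and each recovery lowers it, by some $d\in[0,1]$.

We use an exponential transform due to Swart [15]. Under $\mathbb P_s$, the drift of $e^{-\varepsilon M_t}$ is $e^{-\varepsilon M_t}$ times
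$$\sum_{\text{recoveries}}\big[e^{-s}(e^{\varepsilon d}-1)-(1+\kappa)\varepsilon d\big]+\sum_{\text{infecting edges}}\beta_0\big[\varepsilon d-e^s(1-e^{-\varepsilon d})\big].$$
Every term is nonpositive because $s\ge\varepsilon$. Therefore
$$\mathbb E_s\min\{N,1\}\ge1-\mathbb E_se^{-\varepsilon N}\ge1-e^{-\varepsilon M_0}\ge\varepsilon M_0/2 .$$

Let $q_v$ be the conditional probability, given the past at time $v$, that $B_\rho(y)\subset\xi_{v+1}$ for some $y$ with $(y,v)\in D$. By the choice of $J$, we have $\sum_vq_v\ge\frac12\min\{N,1\}$. The probability $P$ in (3) is the expected sum of the $q_v$ up to the first success. Restricting that expectation to the event of no success gives $P\ge\frac12(\mathbb E_s\min\{N,1\}-P)$, which proves (3). ∎

### C. The Cost of Extinction over a Fixed Time

Each use of (3) loses a constant factor, but that factor does not depend on $\rho$. We recover it by taking $\rho$ large.

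Let $T$ be an integer. Let $K$ be a deterministic finite union of segments $\{x\}\times(t,t']$ in $\mathcal H\times(0,T]$ that contains every point at time $T$. Let $X_t$ be the set of nodes reached at time $t$, from time $0$, by open paths avoiding $K$. A *blocked infection* is a point where such a path would enter $K$, through an arrow or at the lower end of a segment. Let $\operatorname{cap}_s(K)$ be the expected number of blocked infections. We claim that
$$\partial_s\Phi_{\mathcal H}(s,T)\ge\inf_K\operatorname{cap}_s(K).\tag{6}$$

To see this, explore backward from time $T$ the set $K$ of points that have an open path to time $T$. The exploration decides $\mathcal D$, and it reveals only arrows into $K$ and recovery marks in the closure of $K$. On $\mathcal D$, the forward process is therefore conditionally distributed as $X$. A pivotal arrow position leads from $X$ into $K$. A pivotal recovery mark is a lower end of $K$ reached by $X$. So (1) and the Mecke formula give $\partial_s\Phi_{\mathcal H}=\mathbb E_s[\operatorname{cap}_s(K)\mid\mathcal D]$, which implies (6). This conditioning is familiar from sharpness proofs in percolation [16], [17].

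Fix $p\ge2$ and define
$$F(0)=0,\qquad F'(z)=\min\{z^{-1/p},z^{-p-1}\},\qquad g(z)=zF'(z).$$
The function $F$ is increasing, concave and subadditive, with $F(1)\ge1$ and $F(z)\le2z^{1-1/p}$. For $u\ge0$,
$$e^{-pu}g(z)\le g(ze^u)\le e^{(1-1/p)u}g(z).\tag{7}$$
If $Y$ is exponential with mean $1$, then
$$\mathbb EF\big(ze^Y/(8p)\big)\le F(z).\tag{8}$$
Indeed, by (7) the expected increase is at most $g(z)\int_0^\infty e^{-u/p}\,du/(8p)=g(z)/8$. The expected decrease is at least $g(z)e^{-1}(1-e^{-1})$, which is larger.

Let $\Gamma$ be the graph on $W$ that joins nodes at distance at most $r$. For a random set $Z\subset W$, let $Z^+$ be its closed neighborhood in $\Gamma$, and put
$$\Lambda_a(Z)=\sum_{x\in W}\pi(x)\,F\big(\mathbb P(x\in Z)/a\big).$$

**Lemma 3.6.** *There are $\gamma>1$ and $C$, depending only on $p,r,\eta,\Delta$, with the following property. Let $Z$ be obtained from $X_t\cap W$, with $t\le T$, by a bounded number of neighborhood operations. Then for fixed $T$ and $a>0$, uniformly in $K$ and $s\in[\varepsilon,2\varepsilon]$,*
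$$\Lambda_{\gamma a}(Z^+)\ge\Lambda_a(Z)-Ca^pn-o(n).$$

*Proof.* Write $\psi_x=\mathbb P(x\in Z)$, $g_x=g(\psi_x/a)$ and $f(x)=\sqrt{g_x/\psi_x}\,1_Z(x)$, with $f(x)=0$ if $\psi_x=0$. We first show that
$$\sum_xg_x(1-\psi_x)=\sum_x\operatorname{Var}f(x)\le C\sum_{xy\in\Gamma}\mathbb E\big(f(x)-f(y)\big)^2+o(n).\tag{9}$$

Define $f_L(x)$ with the same coefficient as $f(x)$, but using only open paths within distance $L$ of $x$. The two indicators differ with probability at most some $\delta_L$, where $\delta_L\to0$ uniformly as $L\to\infty$. Hence $\mathbb E(f(x)-f_L(x))^2\le(\delta_L/a)^{1-1/p}$.

Reveal the Poisson processes node by node. This writes $f_L-\mathbb Ef_L$ as a sum of orthogonal martingale increments, each supported on at most $k_n$ nodes for large $n$. Since $W$ is expanding, Cheeger's inequality gives $\sum_x\varphi(x)^2\le C\sum_{xy\in\Gamma}(\varphi(x)-\varphi(y))^2$ for each increment $\varphi$. Summing expectations and then taking $L$ large proves (9). This is a finite form of the spectral gap for factors of independent variables [18].

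Next consider an edge $xy$ of $\Gamma$ with $\psi_x\le\psi_y$. Let $w=\mathbb P(x\in Z\text{ or }y\in Z)$, so that $\psi_y\le w\le\mathbb P(x\in Z^+)$. We claim that
$$\mathbb E\big(f(x)-f(y)\big)^2\le C\big[F(w/a)-F(\psi_x/a)\big].\tag{10}$$
The bracket is the integral of $g(z)\,dz/z$ over $[\psi_x/a,w/a]$.

- If $w\ge2\psi_x$, then by (7) the bracket is at least $c(g_x+g_y)$, while the left side is at most $g_x+g_y$.
- If $w=(1+u)\psi_x$ with $u<1$, then $\mathbb P(x,y\in Z)\ge(1-2u)\sqrt{\psi_x\psi_y}$. The left side is then at most $(\sqrt{g_x}-\sqrt{g_y})^2+4u\sqrt{g_xg_y}\le Cug_x$, while the bracket is at least $cug_x$.

Finally, $g_x(1-\psi_x)\ge g_x/2-(2a)^p$. Since $\Gamma$ has bounded degree and $\eta\le\pi\le1$, inequalities (9) and (10) give
$$\Lambda_a(Z^+)\ge\Lambda_a(Z)+c\sum_x\pi(x)g_x-Ca^pn-o(n).$$
By concavity, $F(z)+cg(z)\ge F((1+c)z)$. Put $\gamma=1+c$ and replace $a$ by $\gamma a$. ∎

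**Lemma 3.7.** *For every $p\ge2$ one can choose $R$ and $c>0$ such that, for every large integer $T$ and all $n\ge n_0(T)$,*
$$\Phi_{\mathcal H}(2\varepsilon,T)\ge c\,n\,T^{-3/(p-1)}.$$

*Proof.* Put $c_*=\varepsilon\eta/(48p)$ and choose $m$ with $\gamma^m\ge1/c_*$. Apply Lemma 3.5 with $\rho=mr$. This order of choices is legitimate because $\gamma$ does not depend on $J$ or $R$. By (6), it suffices to bound $\operatorname{cap}_s(K)$ from below for all $K$ and all $s\in[\varepsilon,2\varepsilon]$.

For $x\in W$ and integer $t$, put
$$\psi_t(x)=\mathbb P_s(x\in X_t),\qquad h_t(x)=\mathbb P_s\big(X_t\cap B_\rho(x)\ne\emptyset\big).$$
Let $e_t(x)$ be the probability that an unrestricted open path leads to $(x,t)$ from a blocked infection occurring during $[t-J,t]$. One point has boundedly many expected descendants within time $J$, so
$$\sum_{x,t}e_t(x)\le C\operatorname{cap}_s(K).\tag{11}$$

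Fix $J\le t\le T$ and $z>0$, and let $D=\{(y,v):h_{t-v-1}(y)\ge z\}$. Run the unrestricted process backward from $(x,t)$, and stop at the first success in (3). The set $X_{t-v-1}$ is independent of what has been revealed, so it meets the fully infected egonet with probability at least $z$. In that case either $x\in X_t$, or the connecting path passes through a blocked infection. Hence
$$\psi_t(x)+e_t(x)\ge\frac\varepsilon6\,z\sum_{(y,v)\in D}\Pi_v(x,y).$$

Thus, under the probability weights $\Pi_v(x,y)/\pi(x)$, the quantity $h_{t-v-1}(y)$ is stochastically dominated by $6(\psi_t(x)+e_t(x))e^Y/(\varepsilon\eta)$. Set $a=T^{-2/p}$. By (8) and subadditivity,
$$\sum_{y,v}\Pi_v(x,y)F\big(c_*h_{t-v-1}(y)/a\big)\le\pi(x)F\big(\psi_t(x)/a\big)+F\big(e_t(x)/a\big).\tag{12}$$

Write $L_t=\Lambda_a(X_t\cap W)$. Applying Lemma 3.6 $m$ times gives
$$\sum_y\pi(y)F\big(c_*h_u(y)/a\big)\ge L_u-Ca^pn-o(n).\tag{13}$$

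Sum (12) over $x\in W$ and $J\le t\le T$. On the left, keep only the terms for which $u=t-v-1$ lies in $[J-1,T-J]$. By symmetry of the matrices $\Pi_v$, each such $u$ contributes exactly the left side of (13). After cancellation,
$$L_{J-1}\le\sum_{t=T-J+1}^TL_t+\sum_{x,t}F\big(e_t(x)/a\big)+Cn/T+o(n).$$

A node has no recovery mark for $J$ time units with probability at least $e^{-J}$. This gives
$$\psi_{J-1}(x)+e_{J-1}(x)\ge e^{-J},\qquad\psi_t(x)\le e^Je_T(x)\quad(t>T-J).$$
For large $T$ we have $a\le e^{-J}$. For large $T$ and then large $n$, Hölder's inequality and (11) therefore yield
$$\frac{\eta n}2\le C\sum_{x,t}\big(e_t(x)/a\big)^{1-1/p}\le C(nT)^{1/p}\big(\operatorname{cap}_s(K)/a\big)^{1-1/p}.$$
Thus $\operatorname{cap}_s(K)\ge cnT^{-3/(p-1)}$. ∎

### D. From Fixed Times to Exponential Times

We next show that giving the infection more time barely lowers the cost of extinction. Put $T_j=(3/2)^j$ and $s_j=3\varepsilon-\varepsilon/j$.

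**Lemma 3.8.** *There are $c_1\in(0,1]$, $C$ and $j_*$, depending only on $\Delta,\beta_0,\varepsilon$, such that for every finite connected graph $S$ and all $j\ge j_*$,*
$$\Phi_S(s_{j+1},T_{j+1})\ge\Phi_S(s_j,T_j)-2N_S(\lfloor c_1j\rfloor)-C|S|e^{-j/4}.$$

*Proof.* At any time $t\ge1$, each node is healthy with probability bounded below. By Harris' inequality, a set $A$ is then entirely healthy with probability at least $e^{-C|A|}$. In particular $\Phi_S\le C|S|$, so some $s\in[s_j,s_{j+1}]$ satisfies $\partial_s\Phi_S(s,T_{j+1})\le Cj^2|S|$. Work under this $\mathbb P_s$, with $\mathcal D$ denoting extinction by time $T_{j+1}$.

Put $\rho=\lfloor c_1j\rfloor$. For an integer $t\in[T_j/2,T_j]$, let $U_t=\xi^S_t$. Let $V_t$ be the set of nodes with an open path from time $t+\rho$ to time $T_{j+1}$. These two sets are independent. By monotonicity and self-duality, each of them stochastically contains $\xi:=\xi^S_{T_j}$.

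For $x,y$ at distance at most $\rho$, let $Q$ consist of the arrows and marks along a shortest path from $x$ to $y$ during $[t,t+\rho]$. The event $\{x\in U_t,\ y\in V_t\}$ is determined outside $Q$. On this event, $\mathcal D$ fails with conditional probability at least $e^{-C\rho}$. So (1) gives
$$\mathbb P_s(x\in U_t,\ y\in V_t,\ \mathcal D)\le e^{C\rho}I(Q).$$
Each space-time position lies in at most $e^{C\rho}$ of these regions. Hence
$$\sum_t\ \sum_{d(x,y)\le\rho}\mathbb P_s(x\in U_t,\ y\in V_t\mid\mathcal D)\le e^{C\rho}j^2|S|.$$

Partition $S$ into $N_S(\rho)$ blocks of diameter at most $\rho$. Each block has at most $e^{C\rho}$ nodes. Take $c_1$ small and $j_*$ large, and note that $\log(3/2)>1/4$. By averaging over $t$ and Markov's inequality, there is a $t$ for which the blocks meeting both $U_t$ and $V_t$ contain at most $|S|e^{-j/4}$ nodes, with probability at least $1/2$ given $\mathcal D$.

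On that event, $S$ splits into three unions of blocks $A,A',A''$ with $U_t\cap A=\emptyset$, $V_t\cap A'=\emptyset$ and $|A''|\le|S|e^{-j/4}$. For a fixed splitting, independence and Harris' inequality bound the probability of this by
$$\mathbb P_s(\xi\cap A=\emptyset)\,\mathbb P_s(\xi\cap A'=\emptyset)\le e^{C|A''|}\,\mathbb P_s(\xi=\emptyset).$$
A union bound over splittings, in the spirit of [19], gives
$$\tfrac12\,\mathbb P_s(\mathcal D)\le3^{N_S(\rho)}\exp\big(C|S|e^{-j/4}\big)\,\mathbb P_s(\xi=\emptyset).$$
Take logarithms and use monotonicity in $s$. ∎

By the Perron–Frobenius theorem, the $\mathbb P_{3\varepsilon}$-process on a piece $S$ has a quasi-stationary law $\nu_S$. Started from $\nu_S$, its extinction time is exactly exponential. Write its rate as $e^{-E_S}$, and note that $0\le E_S\le C|S|$.

**Lemma 3.9.** *For a suitable $R$ there is $c>0$ such that $\sum_SE_S\ge cn$ for all large $n$.*

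*Proof.* Take $p=1+20r/c_1$, and take $R$ from Lemma 3.7. For $j_0\ge j_*$, put
$$\phi_S=\Phi_S(2\varepsilon,T_{j_0})-\sum_{j\ge j_0}\Big[2\big(N_S(\lfloor c_1j\rfloor)-1\big)+C|S|e^{-j/4}\Big].$$
Lemma 3.7 with $T=\lceil T_{j_0}\rceil$ and Lemma 3.4(iii) give
$$\sum_S\phi_S\ge cne^{-1.3j_0/(p-1)}-Cne^{-2j_0/(p-1)}-o(n).$$
Fix $j_0$ so large that this is at least $c'n$ for large $n$, with $c'>0$.

By Lemma 3.8 and monotonicity, $\Phi_S(3\varepsilon,T_j)\ge\phi_S-2j$ for all $j\ge0$. If $\phi_S\ge3$, take $j=\lfloor\phi_S/3\rfloor$. The fully infected piece then survives until $T_j\ge\frac23e^{\phi_S/8}$ with probability at least $1/2$.

From any nonempty state, $S$ becomes fully infected in unit time with probability at least $e^{-C|S|^2}$. Starting from $\nu_S$, we obtain
$$\exp\big(-e^{-E_S}(1+T_j)\big)\ge\tfrac12e^{-C|S|^2}.$$
Hence $E_S\ge\phi_S/8-C\log(2|S|)$, and this also holds when $\phi_S<3$. Sum over $S$ and use Lemma 3.4(ii). ∎

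### E. Linking the Pieces

It remains to show that the exponents $E_S$ add up, although a piece may be much too short-lived to reach the next one.

A *chain* is an oriented percolation model on $\{1,\dots,M\}\times\mathbb Z$, with edges $(i,t)\to(i',t+1)$ for $|i-i'|\le1$. We call $1,\dots,M$ the *sites*. Vertical edges are always open. Vertices and diagonal edges are open independently, with probabilities depending only on the site $i$ or on the unordered pair $\{i,i'\}$. An open path uses only open vertices and edges.

We say that the gap between two sites has *length* $\ell$ if, with probability at least $1/2$, they are joined during $[0,e^\ell]$ by a path whose edges are open and whose interior vertices are open and lie strictly between the two sites. By time reversal, the direction is irrelevant. Any larger number is also a length.

**Lemma 3.10.** *There is an absolute constant $E_0$ with the following property. Let $i_1<\dots<i_q$ be sites of a chain such that each vertex of $i_j$ is closed with probability at most $e^{-E_j-1}$, where $E_j\ge E_0$. Suppose that the gap between $i_j$ and $i_{j+1}$ has length $\ell_j\ge E_0$, with $\ell_j^4\ge\max\{E_j,E_{j+1}\}$. Then for every integer $t\ge1$,*
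$$\mathbb P(\text{no open path from time }0\text{ to time }t)\le t\exp\Big(-\sum_jE_j+8\sum_j\ell_j\Big).$$

The proof is given in the Appendix.

*Proof of Theorem 3.1(b).* We embed a chain in the $\mathbb P_{4\varepsilon}$-configuration.

*Spare randomness.* A *reserve* consists of independent Poisson arrows of rate $q_0$ and independent *shields*. Each node is shielded during each interval $[t,t+1]$, $t\in\mathbb Z$, with probability $q_0$. Given any fixed number of reserves, for small $q_0$ the $\mathbb P_{4\varepsilon}$-configuration can be coupled with a $\mathbb P_{3\varepsilon}$-configuration and independent reserves so that:

- it contains all of their arrows;
- its recovery marks are among the $\mathbb P_{3\varepsilon}$-marks, and none lies in a shielded interval.

For arrows, this is superposition of Poisson processes. For marks, let $\delta'<\delta$ be the two recovery rates. On a unit interval, the law at rate $\delta'$ has density $e^{\delta-\delta'}(\delta'/\delta)^{\#\text{marks}}$ with respect to the law at rate $\delta$. This density remains decreasing after a small mass is removed from the empty configuration. By Harris' inequality, the normalized remainder is stochastically below the law at rate $\delta$. The removed mass supplies the shields.

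*Paths inside the pieces.* Discard the pieces with $E_S<E_0+1$, which changes $\sum_SE_S$ by $o(n)$. In each remaining piece, run the $\mathbb P_{3\varepsilon}$-process from $\nu_S$, and restart it from an independent sample of $\nu_S$ whenever it dies. The restart times form independent Poisson processes of rates $e^{-E_S}$. Each period between restarts is spanned by an open path inside $S$. Choose one, and call its position at an integer time the *anchor* of $S$ at that time.

*The chain.* Choose one node in each remaining piece. By Lemmas 3.3 and 3.4(ii), these nodes lie on a tree with $o(n)$ edges. Walk around the tree, and create one site for each visit to a node, with that node as its anchor. After the first visit to a chosen node, insert a site for its piece and then another site for the node.

Assign a reserve to each node site and to each ordered pair of consecutive sites. It will be used only on the corresponding node, tree edge or piece. Each node is visited at most $\Delta+1$ times, and the pieces are disjoint. So a number of reserves depending only on $\Delta$ suffices to keep overlapping uses separate. We declare:

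- A vertex $(i,t)$ of a node site is open if its reserve shields the node during $[t,t+1]$.
- A vertex $(i,t)$ of a piece site is open if there is no restart in $(t,t+1]$.
- A diagonal edge is open if, during its time interval, its reserve shields every node on a route between its two anchors and provides arrows along the route in order. The route is the tree edge, or a shortest path in the piece.

Given the anchors, a diagonal edge at a piece is open with probability at least $\exp(-C|S|^{2/3})$, by the diameter bound. Any other diagonal edge is open with probability at least a constant. Thin these events so that their probabilities equal these bounds. The result is a chain, and each of its open paths yields an open $\mathbb P_{4\varepsilon}$-path through the anchors.

Suppose that $w$ node sites separate consecutive pieces $S$ and $S'$. Repeated attempts at a straight crossing show that their gap has length $C(w+|S|^{2/3}+|S'|^{2/3})$. For large $C$, Lemma 3.10 applies with the exponents $E_S-1$. The lengths sum to $o(n)$, while the exponents sum to at least $cn$ by Lemma 3.9. Hence $\mathbb P(\tau\le e^{c_2n})\le e^{-c_2n}$ for some $c_2>0$ and all large $n$.

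Finally, a state with fewer than $cn$ infected nodes dies within unit time with probability at least $e^{-Ccn}$. By the strong Markov property, such a state is visited before time $e^{c_2n}-1$ with probability at most $e^{Ccn-c_2n}$. Taking $c$ small completes the proof. ∎

The theorem also has a form that involves only one network and egonets of one radius.

**Corollary 3.11.** *Let $\mu$ be a nonamenable local limit and let $\beta_-<\beta_c(\mu)<\beta_+$. There is $c>0$ such that, for every $\sigma>0$, some radius $\rho$ has the following property. Every connected network on $n$ nodes whose egonet frequencies of radius $\rho$ are within $1/\rho$ of those of $\mu$ in total variation satisfies $\mathbb E\tau\le e^{\sigma n}$ at rate $\beta_-$, and $\mathbb E\tau\ge e^{cn}$ at rate $\beta_+$.*

*Proof.* Otherwise there are counterexamples with $\rho\to\infty$, and also with $c\to0$ in the case of the second bound. They converge locally to $\mu$. Their sizes diverge because $\mu$ is supported on infinite graphs. This contradicts Theorem 3.1. ∎

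## IV. Examples

**Example 4.1 (Regular networks with few short cycles).** Let $\mathcal G_n$ be any connected $d$-regular graphs, $d\ge3$, with $o(n)$ cycles of each fixed length. By Theorem 3.1, their threshold is the critical rate of the $d$-regular tree, which lies between $1/(d-1)$ and $1/(d-2)$ [20]. This extends the threshold found in [7], [8] from random regular graphs to all such graphs. Since $\lambda_1=d$, even exact knowledge of the largest eigenvalue gives the wrong value.

**Example 4.2 (A string of communities).** Arrange $\sqrt n$ connected $d$-regular graphs of diverging girth, each with $\sqrt n$ nodes, in a row, and join consecutive ones by a single edge. The SIS threshold is the same as in Example 4.1, and above it the lifetime is exponential in the *total* size $n$. In contrast, bond percolation with any fixed retention probability below $1$ has no giant component here. The expansion hypothesis of [13] thus cannot be dropped for outbreaks with immunity.

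**Example 4.3 (Clustered and layered networks).** If triangles are glued in a locally tree-like pattern, with three at each node, the limit is a nonamenable Cayley graph. The same is true of the product of a $d$-regular graph of diverging girth with a cycle of diverging length. The second limit is one-ended, and the cycle may be arbitrarily long compared with the other factor. Theorem 3.1 applies to every connected bounded-degree sequence with either limit, however $o(n)$ of its edges are rewired.

## V. Conclusions

The spectral bounds of [1] suggested that local structure controls viral spreading. We have proved an exact version of this statement for the stochastic SIS process. For connected bounded-degree networks with a nonamenable local limit, the threshold for exponential persistence is $\beta_c(\mu)$, and the global wiring has no effect on it.

The result does not cover amenable limits, such as those of spatial lattices, or unbounded degrees. It also gives no explicit bound on the radius in Corollary 3.11.

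## Appendix: Proof of Lemma 3.10

The proof is a rigorous form of the strong-disorder decimation used heuristically in [21]. A related merging procedure appears in [22]. Throughout, $E_0$ is large.

We use one planar fact. Suppose that two open paths in an interval of sites span a time window, and that the interval is crossed from end to end in both directions during that window. Then the start of either path leads to the end of the other. If the two paths meet or exchange order, this follows using a vertical edge if necessary. Otherwise, the crossing in the appropriate direction passes one path and then the other.

Call an interval $I$ of sites an *$(E,u)$-reservoir* if $E\ge E_0$, $u\le e^{E/4}$, and:

1. For each integer $t\ge1$, there is no open path in $I$ from time $0$ to time $t$ with probability at most $te^{-E}$.
2. From each end of $I$ at time $0$, there is an open path in $I$ lasting at least $e^{E/2}$ with probability at least $7/8+e^{-E/4}$.
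3. During $[0,u]$, the interval $I$ is crossed in both directions with probability at least $7/8$.

By (2) in this list, its time reversal, the crossing property and planarity,
$$\mathbb P(\text{one end at time }0\text{ leads to the other at time }t)\ge\tfrac12\qquad(u\le t\le e^{E/2}).\tag{14}$$

Initially, each $\{i_j\}$ is an $(E_j,1)$-reservoir. We maintain a row of disjoint reservoirs in which every gap has a length $\ell\ge E_0$, and both reservoirs adjacent to it satisfy $u\le e^\ell$ and $E\le\ell^4$. Each step reduces the number of reservoirs without decreasing $\sum E-8\sum\ell$. Let $\ell$ be the smallest current length.

**Case 1: both reservoirs adjacent to this gap have exponents $E',E''\ge4\ell$.** Merge them and the gap into one interval $I$, and put
$$u=\lfloor e^{5\ell/4}\rfloor,\qquad E=E'+E''-3\ell\ge5\ell .$$

By (14) and independence, $I$ is crossed in a given direction within time $3\lceil e^\ell\rceil$ with probability at least $1/8$. Repeating this attempt, a window of duration $u$ lacks a crossing in one of the two directions with probability at most
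$$2\exp(-e^{\ell/4}/40)\le e^{-2\ell^4}\le e^{-E'-E''}.$$
This gives property 3.

A window of duration $2u$ is spanned in neither old reservoir with probability at most $4u^2e^{-E'-E''}$. For $0\le j<t$, require both crossings during $[ju,(j+1)u]$ and a spanning path during $[ju,(j+2)u]$. These requirements fail with probability at most $5tu^2e^{-E'-E''}\le te^{-E}$. When they hold, planarity joins the successive spanning paths. This gives property 1.

Any open path in $I$ that spans the first window joins this sequence of paths as well. Since $u\le e^{E'/2}$ and $E\ge E'+\ell$, the probability in property 2, at the end belonging to the first reservoir, is at least
$$7/8+e^{-E'/4}-2e^{-E/2}\ge7/8+e^{-E/4}.$$
The other end is treated in the same way. So $I$ is an $(E,u)$-reservoir.

Raise the lengths of the adjacent gaps to $5\ell/4$ if they are smaller. The maintained conditions then hold, because $E\le2\ell^4\le(5\ell/4)^4$. The sum of the exponents falls by $3\ell$, and the sum of the lengths falls by at least $\ell/2$.

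**Case 2: an adjacent reservoir has exponent $E<4\ell$.** If it is first or last in the row, discard it together with its gap. This increases $\sum E-8\sum\ell$.

Otherwise, let its two gaps have lengths $\ell'\ge\ell''\ge\ell$. Absorb the reservoir and both gaps into a single gap, which we cross starting from the side of $\ell'$. Put $w=e^{E/4}\le e^{\ell''}$.

The first gap is crossed during $[0,e^{\ell'}]$ with probability at least $1/2$. Let $t$ be the arrival time. By translation invariance and a union bound, the second gap has a crossing of duration at most $e^{\ell''}$ that starts in $[t+w,t+2w]$ with probability at least $we^{-\ell''}/8$. By (14), the reservoir joins the two crossings with probability at least $1/2$.

These three steps use disjoint variables. An attempt therefore lasts at most $4e^{\ell'}$ and succeeds with probability at least $we^{-\ell''}/32$. Independent repetitions give a crossing with probability at least $1/2$ within time $Ce^{\ell'+\ell''-E/4}$, for an absolute constant $C$.

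The new gap thus has length $\ell'+\ell''-E/8$, which is at least $\ell'$. The maintained conditions persist, and $\sum E-8\sum\ell$ is unchanged.

The procedure ends with one reservoir, whose exponent is at least $\sum_jE_j-8\sum_j\ell_j$. Property 1 for that reservoir is the assertion of the lemma. ∎
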